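# How many annotators does a legitimate multi-class uncertainty metric need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pignet, Regniez and Klein showed that, in binary classification, one label per test input suffices to check that an uncertainty score ranks inputs by their misalignment with the Bayes classifier. We determine how far this extends to $K\ge3$ classes. Without further assumptions it fails for every metric and every finite number of labels per input. If the Bayes label leads by a logit margin $\gamma$, there is a sharp threshold on the number of labels. Above it, an explicit metric is legitimate. Below it, a perfect score cannot be told from a perfectly reversed one, however large the test set. The threshold is $\Theta(K^2\log(1/\gamma))$ for small margins and $(1+o(1))\ln K/\gamma$ for many classes. The main step is a lower bound, quadratic in $K$, on the degree of a polynomial whose sign tells which half of its variables contains the largest one.

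## 1 INTRODUCTION

An uncertainty scoring function $s$ should rank inputs by how little a model's prediction can be trusted. The correct ranking is never observed, so $s$ has to be judged from labeled test data. Pignet et al. (2025) proposed to accept a metric when its maximizers are exactly the scorings that rank inputs like an interpretable ground truth.

Let $\mathcal Y=\{1,\dots,K\}$. Write $\boldsymbol\pi(\mathbf x)$ for the conditional law of the label, $\hat y_{\rm bay}(\mathbf x)$ for its most likely class, and $\hat{\boldsymbol\pi}(\mathbf x)$ for the model's softmax output. One of their two ground truths is the misalignment with the Bayes classifier,
$$\varphi(\mathbf x)=1-\hat\pi_{\hat y_{\rm bay}(\mathbf x)}(\mathbf x).$$
Let $\mathcal E_\varphi$ be the class of scorings that almost surely order two independent inputs as $\varphi$ does. Their Theorem 2.5 states that, for $K=2$ and atomless predictions, the maximizers of their UQ-C-index are exactly the members of $\mathcal E_\varphi$. They suggest one-versus-rest extensions for more classes, and they experiment on CIFAR-10 and ImageNet.

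Three classes already raise a difficulty. Take two groups of inputs, with softmax outputs $(0.5,0.3,0.2)$ and $(0.1,0.2,0.7)$.

- If $\boldsymbol\pi=(0.3,0.3,0.4)$ everywhere, then $\varphi$ is $0.8$ on the first group and $0.3$ on the second.
- If each group is evenly divided between $\boldsymbol\pi=(0.6,0,0.4)$ and $\boldsymbol\pi=(0,0.6,0.4)$, then $\varphi\le0.7$ on the first group and $\varphi\ge0.8$ on the second.

The order of the groups is reversed, yet a single label has the same law in both cases. The natural remedy is to collect several independent labels per input, and we ask how many are needed. Our contributions are as follows.

- We show that this number equals the degree of a polynomial separation problem.
- We solve that problem with degree $O(K^2\log(1/\gamma))$.
- We prove a matching lower bound for small margins. This is our main result. It implies that, without a margin, no number of labels extends the binary theorem to $K\ge3$.
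- We prove that, with many classes, a metric that uses only unanimously labeled inputs needs asymptotically the fewest annotators.

### 1.1 Scope

**We count labels per input.** The number of inputs is unrestricted. This strengthens the lower bounds, but the metrics that attain them may need very large test sets. Constants are not optimized.

**We study only the ground truth $\varphi$.** The link between UQ-AUC and the misclassification probability rests on a binary error indicator, and our results leave it untouched.

## 2 THE PRICE OF LEGITIMACY BEYOND TWO CLASSES

We write $\log$ for the base-2 logarithm. Fix $\gamma>0$. For $A\subseteq\mathcal Y$, let
$$\Omega_A=\{p\in\mathbb R_+^K\setminus\{0\}:\ \text{some }y\in A\text{ has }p_y\ge e^\gamma p_z\text{ for all }z\ne y\}.$$
A data distribution and a classifier are *admissible* if $\boldsymbol\pi(X)\in\Omega_{\mathcal Y}$ almost surely and no entry $\hat\pi_y(X)$ has an atom. For $K=2$, the second condition is the one used by Pignet et al.

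Each input receives labels $Y_1,\dots,Y_r$, drawn independently from $\boldsymbol\pi(X)$. An *$r$-label metric* is any real function of the law of the observables
$$\big(s(X),\ \hat{\boldsymbol\pi}(X),\ Y_1,\dots,Y_r\big).$$
This covers the UQ-C-index and all its one-versus-rest, majority-vote and soft-label variants computed from these observables. A metric is *legitimate* if its set of maximizers is $\mathcal E_\varphi$ in every admissible case. Let $r^*(K,\gamma)$ be the least $r$ for which a legitimate metric exists.

In admissible cases $\varphi(X)$ has no atom. Hence $s\in\mathcal E_\varphi$ exactly when the discordance
$$d(s)=\mathbb P\big(\varphi(X)<\varphi(X'),\ s(X)\ge s(X')\big)$$
vanishes, where $X'$ is an independent copy of $X$.

### 2.1 A sharp threshold on the number of labels

A *separator* for $A$ is a homogeneous polynomial that is positive on $\Omega_A$ and negative on $\Omega_{\mathcal Y\setminus A}$. Multiplying it by $\sum_yp_y$ gives a separator of the next degree. Let $D(K,\gamma)$ be the least $r\ge1$ such that every $A$ has a separator of degree $r$.

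**Theorem 2.1 (Threshold).** *We have $r^*(K,\gamma)=D(K,\gamma)$. More precisely:*

*(i) If $r<D$, there are a classifier, a scoring $s$ and two admissible distributions with the same law of observables, such that $s\in\mathcal E_\varphi$ under the first and $-s\in\mathcal E_\varphi$ under the second.*

*(ii) If $r\ge D$, there are an $r$-label metric $M$ and a constant $c=c(K,\gamma,r)>0$ such that, in every admissible case and for every $s$,*
$$c\,d(s)^2\le M(\varphi)-M(s)\le2\sqrt{d(s)}.$$

The proof is in Appendix A. The classifier in (i) gives equal probabilities to some classes. These ties are needed only to make the reversal exact. For every $\varepsilon>0$, a tie-free version gives Kendall correlations between $s$ and $\varphi$ above $1-\varepsilon$ and below $-1+\varepsilon$. So even on tie-free classifiers, no metric with $r<D$ always prefers an almost perfect scoring to its opposite. The appendix also shows that access to the raw test inputs does not help.

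### 2.2 Numbers of labels that suffice

**Theorem 2.2 (Upper bounds).** *For all $K\ge2$ and $\gamma>0$,*
$$r^*(K,\gamma)\le\min\Big\{1+\Big\lfloor\frac{\ln(K/2)}{\gamma}\Big\rfloor,\ \ K(K-1)\big\lceil\log_{25}\coth(\gamma/2)\big\rceil\Big\}.$$

See Appendix B for the proof. The first bound uses only inputs on which all annotators agree, and it recovers $r^*=1$ for two classes. The second is logarithmic in $1/\gamma$. By comparison, finding the Bayes label of one given input takes on the order of $\gamma^{-2}$ labels even for fixed $K$.

### 2.3 A quadratic lower bound for small margins

The second construction compares all pairs of classes. This looks wasteful, because $K-1$ comparisons find a maximum. Our main result shows that its cost is unavoidable.

**Theorem 2.3 (Main lower bound).** *There are absolute constants $c,C>0$ such that, for all $K\ge3$ and $\gamma\le K^{-C}$,*
$$r^*(K,\gamma)\ \ge\ c\,K^{\,2-C\log K/\log(1/\gamma)}\,\log(1/\gamma).$$
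*In particular, $r^*(K,\gamma)=\Theta(K^2\log(1/\gamma))$, with absolute implied constants, whenever $\gamma\le K^{-C\log K}$.*

Appendix C contains the proof. It replaces the degree by a local growth rate, which measures how fast a separator decays near a tie between classes. Three classes force a rate of order $\log(1/\gamma)$.

To gain the factor $K^2$, we place the coordinates in two clusters of width $\delta$. A polynomial of rate $I$ has size at least about $\delta^{I/2}$ at some such configuration. On the other hand, each cluster poses a smaller instance of the same problem, so the size is at most about $\delta^{I_+}\delta^{I_-}$, where $I_\pm$ are the rates needed for the two clusters. Thus $I\gtrsim2(I_++I_-)$, and doubling the number of classes quadruples the rate.

Letting $\gamma\to0$ gives the following.

**Corollary 2.4.** *For $K\ge3$ and any finite $r$, no $r$-label metric is legitimate for all positive margins.*

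### 2.4 Optimality of unanimity for many classes

**Theorem 2.5.** *For all $K\ge2$ and $\gamma>0$, the number $r=r^*(K,\gamma)$ satisfies $K\le41\,r^4e^{\gamma r}$. Consequently, if $K\to\infty$ with $\gamma\le1$ and $\ln(1/\gamma)=o(\ln K)$, then*
$$r^*(K,\gamma)=(1+o(1))\frac{\ln K}{\gamma}.$$

This is proved in Appendix D. In this regime the first bound of Theorem 2.2 has the optimal leading constant.

## 3 RELATED WORK

Pignet et al. build on the ranking theory of Clémençon et al. (2008). Nowak-Vila et al. (2023) show that a concordance index need not admit an ordering that is optimal for every pair. That obstruction concerns one metric, whereas ours concerns all metrics. Repeated labels are used to benchmark uncertainty scores by Paplhám et al. (2026), and their value for training is analyzed by Cheng et al. (2022).

Casalaina-Martin et al. (2017) study losses that see several labels. They relate such losses to polynomials, and they prove impossibility results by intersecting convex hulls of product distributions. Theorem 2.1(i) adapts that argument to rankings.

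The closest technical work concerns the sign representation of intersections of halfspaces. Minsky and Papert (1969) showed that the degree needed for two majorities is unbounded. Beigel et al. (1995) obtained a logarithmic upper bound from the rational approximation of Newman (1964), and Sherstov (2013) proved it optimal. Bun and Juvekar (2026) give a robust version for polynomials that nearly sign-represent a quadrant. Our base case, Lemma C.2, is a variant of these last two lower bounds, and like Bun and Juvekar we pass through a Taylor truncation. We prove it in full because our margin also removes the sign constraint near a diagonal.

These lower bounds concern independent blocks of variables, and $K$ numbers have only $K-1$ independent differences. We know of no earlier lower bound for our problem that is superlinear in $K$. The new ingredient is the halving inequality, Lemma C.3.

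Several other tools are borrowed. Lemma C.2 uses the discrete log-normal law from the moment problem (Leipnik, 1981). The first step of Lemma C.3 is an analytic counterpart of the Schwartz–Zippel lemma with multiplicities (Dvir et al., 2013). Appendix B inserts Newman's product into the paired-comparison ranking model studied by Mallows (1957). Appendix D combines the growth argument of Beigel (1994) with Markov's inequality, used as in Nisan and Szegedy (1994).

### 3.1 Synthesis of the bounds

| Setting | Labels per input |
|---|---|
| $K=2$ | $1$ (Pignet et al.) |
| $K\ge3$, no margin | no finite number suffices |
| $K\ge3$, $\gamma\le K^{-C\log K}$ | $\Theta(K^2\log(1/\gamma))$ |
| $K\to\infty$, $\gamma=K^{-\omega(1)}$ | $K^{2-o(1)}\log(1/\gamma)$ |
| $K\to\infty$, $\gamma=K^{-o(1)}\le1$ | $(1+o(1))\ln K/\gamma$ |

## 4 CONCLUSION

The single-label guarantee of the UQ-C-index is specific to two classes. Beyond them, a guarantee over all admissible cases requires a margin and, for small margins, repeated labels. We have determined the order of the required number of labels at both ends of the parameter range.

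The case $\gamma=K^{-\alpha}$ with $\alpha$ fixed remains open. There, Theorem 2.5 shows that $r^*$ is at least a power of $K$, but our exponents do not match in general. The trade-off between labels per input and the number of inputs is also open.

# Supplementary Materials

Throughout, $B=\mathcal Y\setminus A$.

## A PROOF OF THEOREM 2.1

### A.1 Below the threshold

Let $A$ have no separator of degree $r$, so that $A$ and $B$ are nonempty. The law of $r$ labels drawn from $p$ is $p^{\otimes r}$. Consider the two compact sets of such tensors, with $p$ ranging over the probability vectors in $\Omega_A$ and in $\Omega_B$.

If their convex hulls were disjoint, a hyperplane would separate them strictly. This would give a separator of the form $\langle h,p^{\otimes r}\rangle-t(\sum_yp_y)^r$. Hence there are finitely supported laws $\mu_A,\mu_B$, on probability vectors in $\Omega_A,\Omega_B$ respectively, with
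$$\mathbb E_{\mu_A}\,p^{\otimes r}=\mathbb E_{\mu_B}\,p^{\otimes r}.\tag{1}$$

Let $X=(U,V)$ be uniform on $[0,1]^2$, and put $s(X)=U$. Define
$$\hat\pi_y=\alpha_y(1-U)\quad(y\in A),\qquad \hat\pi_y=\alpha_yU\quad(y\in B),$$
where $\alpha_y=1/|A|$ on $A$ and $\alpha_y=1/|B|$ on $B$. Let $\boldsymbol\pi$ be a function of $V$, with law $\mu_A$ in the first distribution and $\mu_B$ in the second. Both cases are admissible, and (1) shows that the observables have the same law.

In the first case $\varphi=1-(1-U)/|A|$, which increases with $s$. In the second $\varphi=1-U/|B|$, which decreases with $s$. A legitimate metric would need $M(s)>M(-s)$ in one case and the opposite in the other. This is impossible, since it takes the same values in both.

*Removing ties.* Perturb the weights $\alpha_y$ so that they are distinct within each side and still sum to one on each side. The softmax entries are then almost surely distinct, and the two laws of observables remain equal. As the perturbation vanishes, $\varphi$ converges uniformly to the functions above. The Kendall correlations therefore tend to $1$ and $-1$.

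*Revealing the inputs.* Cut the range of $V$ into $m$ equal cells. Draw $\boldsymbol\pi$ independently on each cell, either always from $\mu_A$ or always from $\mu_B$. Every realization has the same $\varphi$ as before. With probability at least $1-n^2/m$, the $n$ test inputs fall in distinct cells. Given this event, the whole test set has the same law in both cases. So every test errs with probability at least $1/2-n^2/m$ on some realization, and $m$ is arbitrary.

### A.2 At or above the threshold

For each $A$, choose a separator $P_A$ of degree $r$ with $|P_A|\le1$ on the simplex. By compactness, $|P_A|\ge c_0>0$ on the probability vectors in $\Omega_{\mathcal Y}$. Each monomial of degree $r$ is the probability of a label sequence, so $P_A(p)=\mathbb E_p\,h_A(Y_1,\dots,Y_r)$ for some function $h_A$.

Put $A(\mathbf x,\tau)=\{y:1-\hat\pi_y(\mathbf x)\le\tau\}$. Let $\nu$ be the law of $1-\hat\pi_J(X)$, with $J$ an independent uniform class. Define
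$$M(s)=\int\sup_{\beta\in[-\infty,\infty]}\mathbb E\big[h_{A(X,\tau)}(Y_1,\dots,Y_r)\,\mathbb 1_{s(X)\le\beta}\big]\,d\nu(\tau).$$

The conditional mean of $h_{A(X,\tau)}$ given $X$ lies in $[c_0,1]$ when $\varphi(X)\le\tau$, and in $[-1,-c_0]$ otherwise. For $s=\varphi$, the supremum is thus attained at $\beta=\tau$. With
$$e(\tau)=\inf_\beta\mathbb P\big(\{\varphi\le\tau\}\,\triangle\,\{s\le\beta\}\big),$$
it follows that
$$c_0\int e\,d\nu\le M(\varphi)-M(s)\le\int e\,d\nu.\tag{2}$$

For the upper bound, take $t>\sqrt{d(s)}$ and set $\beta=\inf\{b:\mathbb P(\varphi\le\tau,\,s>b)\le t\}$. Then $\mathbb P(\varphi\le\tau,\,s>\beta)\le t$. If $\beta=-\infty$, this gives $e(\tau)\le t$. Otherwise $\mathbb P(\varphi\le\tau,\,s\ge\beta)\ge t$, so
$$t\,\mathbb P(\varphi>\tau,\,s\le\beta)\le d(s)<t^2.$$
In both cases $e(\tau)\le2t$. Hence $e(\tau)\le2\sqrt{d(s)}$.

For the lower bound, suppose that $\varphi(X)\le\tau<\varphi(X')$ and $s(X)\ge s(X')$. For every $\beta$, one of $X,X'$ then lies in the symmetric difference defining $e(\tau)$. This event therefore has probability at most $2e(\tau)$.

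Let $F$ be the distribution function of $\varphi(X)$, so that $dF\le K\,d\nu$. Put $G=F(\varphi(X'))-F(\varphi(X))$, and let $\mathcal D$ be the event defining $d(s)$. Integrating against $dF(\tau)$ gives $\mathbb E[G\,\mathbb 1_{\mathcal D}]\le2K\int e\,d\nu$. The variable $G$ is nonnegative on $\mathcal D$ and has density at most one, so $\mathbb E[G\,\mathbb 1_{\mathcal D}]\ge d(s)^2/2$. With (2), this proves (ii) for $c=c_0/(4K)$. ∎

## B PROOF OF THEOREM 2.2

We may assume that $a=|A|$ and $b=|B|$ are positive. The polynomial
$$\sqrt b\sum_{y\in A}p_y^r-\sqrt a\sum_{y\in B}p_y^r$$
is a separator as soon as $e^{\gamma r}>\sqrt{ab}$. Since $\sqrt{ab}\le K/2$, the first bound follows.

For the second bound, let $m=\lceil\log_{25}\coth(\gamma/2)\rceil$ and
$$q(u,v)=\prod_{k=1}^m\big(u-v+5^{1-2k}(u+v)\big).$$
Suppose that $u\ge e^\gamma v\ge0$ and $u\ge1/K$. Then $x=(u-v)/(u+v)$ lies in $[25^{-m},1]$. Each factor of $q(v,u)$ is at most the corresponding factor of $q(u,v)$ in modulus. For some $k$ we have $x/5^{1-2k}\in[1/5,5]$, and the ratio of the $k$-th factors is then at most $2/3$. Thus $q(v,u)^2\le\frac49q(u,v)^2$.

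On this domain $q(u,v)$ is bounded away from zero. For small $\varepsilon>0$, the positive polynomial $w=q^2+\varepsilon$ therefore satisfies $w(u,v)\ge2w(v,u)$ there.

For an ordering $\sigma$ of the classes, put $W_\sigma(p)=\prod_{i<j}w(p_{\sigma(i)},p_{\sigma(j)})>0$. Let $p$ be a probability vector in $\Omega_{\{y\}}$, so that $p_y\ge1/K$. Moving $y$ from position $k+1$ to the front multiplies $W_\sigma$ by at least $2^k$, and for fixed $k$ this move is injective. Hence
$$\sum_{\sigma(1)\ne y}W_\sigma\le\sum_{k=1}^{K-1}2^{-k}\sum_{\sigma(1)=y}W_\sigma<\sum_{\sigma(1)=y}W_\sigma.$$
So $\sum_{\sigma(1)\in A}W_\sigma-\sum_{\sigma(1)\in B}W_\sigma$ has the required signs on the simplex. Its degree is at most $K(K-1)m$. Homogenizing with $\sum_yp_y$ gives a separator. ∎

## C PROOF OF THEOREM 2.3

Fix $A$ with $|A|=\lfloor K/2\rfloor$. For $S\subseteq\mathcal Y$, consider real polynomials $f$ in the variables $(z_i)_{i\in S}$. Call $f$ *$L$-correct* if, whenever $z\in[-1,1]^S$ and $z_i$ exceeds every other coordinate by at least $2^{-L}$,
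$$f(z)\ge0\ \text{ if }i\in A,\qquad f(z)\le0\ \text{ if }i\in B.$$

Let $\|f\|_\rho$ be the maximum of $|f|$ on the complex polydisc of radius $\rho$ about the origin. For $f\ne0$, define the growth rate
$$I(f)=\log\big(\|f\|_2/\|f\|_1\big).$$
The maximum principle gives $0\le I(f)\le\deg f$. Let $N(S,L)$ be the infimum of $I(f)$ over nonzero $L$-correct polynomials on $S$, with $N(\emptyset,L)=0$. It is finite, because a signed sum of high powers of the $2+z_i$ is $L$-correct.

By Hadamard's three-circles theorem, $t\mapsto\log\|f\|_{2^t}$ is convex. Comparing chords gives
$$\|f\|_{\rho'}\le(\rho'/\rho)^{I(f)}\|f\|_\rho\qquad(\rho\le1,\ \rho\le\rho'\le2).\tag{3}$$
If $f$ is $L$-correct and $H\ge1$, then $f(2^{-H}\cdot)$ is $(L-H)$-correct. The chord over $[-H,1-H]$ thus has slope at least $N(S,L-H)$, and so does the chord over $[-H,0]$. Therefore
$$\|f\|_{2^{-H}}\le2^{-H\,N(S,L-H)}\|f\|_1.\tag{4}$$
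This also holds for $f=0$.

### C.1 Intermediate results

The first lemma is a standard form of the two-constants theorem.

**Lemma C.1.** *Fix a real center and radii $\rho_0\le\rho_1\le\rho_2/3$. Suppose that a polynomial $F$ satisfies $|F|\le u$ on the real cube of half-side $\rho_0$, and $|F|\le v$ on the polydisc of radius $\rho_2$. If*
$$\frac{\log(3\rho_1/\rho_0)}{\log(\rho_2/\rho_0)}\le\omega\le1,$$
*then $|F|\le u^{1-\omega}v^\omega$ on the polydisc of radius $\rho_1$.*

*Proof.* Normalize the center to $0$ and $\rho_0$ to $1$. Write a point of the polydisc of radius $\rho_1$ as $z_j=\cos(\alpha_j+\mathrm i\beta_j)$. Then $\sinh|\beta_j|\le\rho_1$, so $e^{|\beta_j|}\le3\rho_1$. The function $\zeta\mapsto F\big((\cos(\alpha_j+\zeta\beta_j))_j\big)$ is bounded by $u$ on the real axis. It is bounded by $v$ on the strip $0\le\operatorname{Im}\zeta\le1/\omega$, since $(3\rho_1)^{1/\omega}\le\rho_2$. Apply the three-lines theorem at $\zeta=\mathrm i$. ∎

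**Lemma C.2 (Three classes).** *If $|S\cap A|\,|S\cap B|\ge2$ and $L\ge48$, then $N(S,L)\ge L/200$.*

*Proof.* Let $f$ be $L$-correct with $\|f\|_2=1$. After renaming classes, and exchanging the two sides and the sign of $f$ if needed, $S$ contains $1\in A$ and $2,3\in B$. Put $n=\lfloor L/16\rfloor\ge3$ and $\rho=256^{-n}$, so that $2^{-L}\le\rho^2$.

Fix $z$ in the real cube
$$z_1\in[0,\rho],\qquad z_3\in[-7\rho,-6\rho],\qquad z_i\in[-2\rho,-\rho]\quad(i\ne1,3).$$
We first show that $|f(z)|\le4^{-n^2}$. Let $Q(u,v)$ be the value of $f$ after replacing $z_2,z_3$ by $z_1-u,\ z_1-v$. Then $|Q|\le1$ on the unit bidisc. Also $f(z)=Q(u_0,v_0)$, with $u_0\in[\rho,3\rho]$ and $v_0\in[6\rho,8\rho]$.

Draw independent integers $k,l$, each taking the value $j\in\mathbb Z$ with probability proportional to $16^{-j^2}$. Put
$$U=256^ku_0,\quad V=256^lv_0,\quad W=\max(U,V),\quad\xi=(-1)^k,\quad\xi'=(-1)^l.$$
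The normalizing sum is less than $1.126$. Hence $\mathbb P(k=l=0)\ge3/4$ and $\theta:=\mathbb E\,\xi\ge3/4$. Completing the square gives, for integers $j\ge0$,
$$\mathbb E\,256^{jk}=16^{j^2},\qquad\mathbb E\,[\xi\,256^{jk}]=(-1)^j\theta\,16^{j^2}.$$
So every univariate polynomial $g$ satisfies
$$\mathbb E[\xi\,g(U)]=\theta\,\mathbb E\,g(-U),\tag{5}$$
and the same holds for $(\xi',V)$.

The ratio $V/U$ is at least $2$ or at most $1/32$, so $|U-V|\ge\min(U,V)$. If $k,l\ge-n$, then $\min(U,V)\ge\rho^2$. If moreover $W\le1/2$, correctness shows that $Q(U,V)\ge0$ and that $Q\le0$ at the other three points $(\pm U,\pm V)$.

Let $T$ be the part of $Q$ of total degree less than $n$. By Cauchy's estimate, the homogeneous part of degree $j$ has modulus at most $W^j$ at the four points. If $W\le1/2$, this gives $|Q-T|\le2W^n$ and $|T|\le2$. If $W>1/2$, it gives $|T|\le2(2W)^n$. Set
$$Z=2(2W)^n+2\cdot\mathbb 1_{\min(k,l)<-n}.$$
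In all cases, $T(U,V)\ge-Z$, and $T\le Z$ at the other three points. Since $\mathbb E\,W^n\le2(8\rho)^n16^{n^2}$ and $\mathbb P(k<-n)\le16^{-n^2}$, we have $\mathbb EZ\le5\cdot16^{n-n^2}$.

Let $w=(1+\xi)(1+\xi')+2\theta^2-1$, which lies in $[0,5]$. Expanding both sides with (5) verifies the identity
$$\mathbb E[w\,T(U,V)]=\theta\,\mathbb E[(1+\xi)T(-U,V)]+\theta\,\mathbb E[(1+\xi')T(U,-V)]+\theta^2\,\mathbb E\,T(-U,-V).$$
The right side is at most $5\,\mathbb EZ$. The nonnegative variable $w\,(T(U,V)+Z)$ therefore has mean at most $10\,\mathbb EZ$. When $k=l=0$, we have $w\ge4$ and $T(U,V)+Z\ge f(z)\ge0$. Consequently,
$$0\le f(z)\le\tfrac{50}{3}\,16^{n-n^2}\le4^{-n^2}.$$

Apply Lemma C.1 at the center of the cube, with $\rho_0=\rho/2$, $\rho_1=8\rho$, $\rho_2=1$ and $\omega=1/2$. It gives $\|f\|_\rho\le2^{-n^2}$. Then (3) with $\rho'=2$ yields $(8n+1)I(f)\ge n^2$. Hence $I(f)\ge n/9\ge L/200$. ∎

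**Lemma C.3 (Halving).** *Let $H\ge600$ and $L\ge2H$. Partition $S$ into four groups, some of which may be empty. Each group can be split into two parts, possibly empty, so that*
$$N(S,L)\ge4\Big(1-\frac{300}H\Big)\,\mathbb E\,N(S',L-2H),$$
*where $S'$ is the union of one part from each group, chosen uniformly and independently.*

*Proof.* Let $f\ne0$ be $L$-correct. Put $I=I(f)$, $R=2^H$, $\delta=1/R$ and $g(z)=f(\delta z)/\|f\|_\delta$. By (3),
$$\|g\|_1=1,\qquad\|g\|_{1/2}\ge2^{-I},\qquad\|g\|_\rho\le\rho^I\quad(1\le\rho\le R).$$
On $[-R,R]^S$, the polynomial $g$ has the correct sign whenever one coordinate leads by at least $2^{H-L}$. Note that $2^{H-L}\le\delta$.

**Step 1: $g$ is not too small at some two-cluster configurations.** For $\zeta\in\mathbb C^4$, let $\zeta\cdot z$ be obtained by multiplying the coordinates in the $j$-th group by $\zeta_j$. Put
$$F(z)=\prod_{\sigma\in\{\pm1\}^4}g(\sigma\cdot z).$$

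Choose $z^*$ in the unit polydisc with $|g(z^*/2)|\ge2^{-I}$. The function $\zeta\mapsto\log|g(\zeta\cdot z^*)|$ is nonpositive on the unit polydisc and subharmonic in each variable. The Poisson kernel of the disc at $1/2$ is at least $1/3$. So the mean of this function over the torus is at least $-3^4I$. Sign changes preserve that mean, and hence
$$\tfrac1{16}\log\|F\|_1\ge-81I.$$

Define $\Phi(w)=\max\{|F(z)|:z_i^2=w_i\text{ for all }i\}$. Lemma C.1 remains valid with $\Phi$ in place of $|F|$. To see this, sum $F^m$ over all $2^{|S|}$ coordinatewise sign changes of $z$. The result is a polynomial $F_m(w)$ with $|F_m|\le2^{|S|}\Phi^m$, and Lemma C.1 applies to it. Moreover $\limsup_m|F_m(w)|^{1/m}=\Phi(w)$, because for any finite family $(c_j)$ the series $\sum_m(\sum_jc_j^m)t^m=\sum_j(1-c_jt)^{-1}$ has radius of convergence $1/\max_j|c_j|$. Taking $m$-th roots proves the assertion.

Apply it at the center $(1,\dots,1)$, with
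$$\rho_0=\delta,\qquad\rho_1=2,\qquad\rho_2=R^2/2,\qquad\omega=\frac{H+3}{3H-1}.$$
On the largest polydisc, $\Phi\le R^{16I}$. Let $\lambda$ be the maximum of $\frac1{16}\log\Phi$ on $[1-\delta,1+\delta]^S$. We obtain $-81I\le(1-\omega)\lambda+\omega HI$, that is,
$$\lambda\ge-I\,\frac{H^2+246H-81}{2H-4}\ge-I\Big(\frac H2+125\Big).$$
So there is a real point $x$, with each coordinate within $\delta$ of $1$ or $-1$, such that for uniform $\sigma\in\{\pm1\}^4$,
$$\mathbb E_\sigma\log|g(\sigma\cdot x)|\ge-I\,(H/2+125).\tag{6}$$

**Step 2: $g$ is small at every two-cluster configuration.** Let $y=(y_+,y_-)$ be real, within $\delta$ of $1$ on a set $S_+$ and within $\delta$ of $-1$ on its complement $S_-$. Put $N_\pm=N(S_\pm,L-2H)$. We claim that
$$\log|g(y)|\le-(H-5)(N_++N_-)+8I.\tag{7}$$

First move the coordinates of $S_+$ to the bottom. For $v\in[-5,-3]^{S_+}$, the polynomial $u\mapsto g(v,-\mathbf 1+u)$ is $(L-H)$-correct on $S_-$. Its modulus is at most $5^I$ on the unit polydisc. By (4),
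$$|g(v,y_-)|\le2^{-HN_-}\,5^I.$$

Now bring them back. Apply Lemma C.1 to $v\mapsto g(v,y_-)$ at the center $(-4,\dots,-4)$, with $\rho_0=1$, $\rho_1=6$, $\rho_2=R/2$ and $\omega=5/H$. For every complex $u$ in the unit polydisc, it gives
$$|g(\mathbf 1+u,y_-)|\le\big(2^{-HN_-}5^I\big)^{1-5/H}\,2^{5I}\le2^{-(H-5)N_-+8I}.$$

Finally, $u\mapsto g(\mathbf 1+u,y_-)$ is $(L-H)$-correct on $S_+$. So (4) contributes a further factor $2^{-HN_+}$ at $y$, which proves (7). If one cluster is empty, the steps concerning it are trivial.

**Step 3: comparison.** Split each group according to the signs of $x$. For $y=\sigma\cdot x$, both $S_+$ and $S_-$ have the law of $S'$. Averaging (7) and using (6) gives
$$I\,(H/2+133)\ge2(H-5)\,\mathbb E\,N(S',L-2H).$$
Hence $I\ge4(1-300/H)\,\mathbb E\,N(S',L-2H)$. The splitting depends on $f$, but there are finitely many splittings. The one with the smallest expectation works for every $f$. ∎

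### C.2 Main proof

Lemma C.3 does not control the sizes of the parts, so we iterate it with a potential. Writing $a=|S\cap A|$ and $b=|S\cap B|$, define
$$\Psi_\ell(S)=(ab+8)\,\mathbb 1_{ab\ge2}-(4/5)^\ell\,ab\,(a+b).$$
We claim that, for $L_0\ge48$, $H\ge600$, every integer $\ell\ge0$ and every $S$,
$$N(S,L_0+2H\ell)\ge\frac{L_0}{6600}\Big(1-\frac{300}H\Big)^{\ell}\,\Psi_\ell(S).\tag{8}$$

We use induction on $\ell$. If $ab\le1$, then $\Psi_\ell\le0$ and there is nothing to prove. If $ab\ge2$ and either $\ell=0$ or $\max(a,b)\le5$, then $\Psi_\ell\le33$ and Lemma C.2 gives (8).

In the remaining case $\ell\ge1$ and, by symmetry, $a\ge1$ and $b\ge6$. Divide each of $S\cap A$ and $S\cap B$ into two groups whose sizes differ by at most one, and apply Lemma C.3. The counts $a',b'$ of $S'$ are independent, with means $a/2$ and $b/2$. Also
$$\mathbb E\,a'^2\le\frac{a^2+\lceil a/2\rceil^2+\lfloor a/2\rfloor^2}4\le\frac{3a^2+1}8,$$
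and likewise for $b'$. Since $ab\ge5$,
$$4\,\mathbb E[a'b'(a'+b')]\le\frac{(3ab+1)(a+b)}4\le\frac45\,ab\,(a+b).$$

Each group in $S\cap B$ has at least three elements, so it contributes at least two to $b'$ with probability at least $1/2$. Thus $\mathbb P(b'\ge2)\ge3/4$. Also $\mathbb P(a'\ge1)\ge1/2$. It follows that
$$4\,\mathbb E\big[(a'b'+8)\mathbb 1_{a'b'\ge2}\big]\ge ab-4+32\cdot\tfrac38=ab+8.$$
Together these give $4\,\mathbb E\,\Psi_{\ell-1}(S')\ge\Psi_\ell(S)$. Lemma C.3 and the induction hypothesis now prove (8).

Put $L=\log(1/(2\gamma))$ and assume that $L\ge14400\log K$. Choose
$$\ell=\Big\lceil\frac{\log(2K)}{\log(5/4)}\Big\rceil\le6\log K,\qquad L_0=\frac L2,\qquad H=\frac L{4\ell}\ge600.$$
Then $\Psi_\ell(\mathcal Y)\ge|A||B|/2\ge K^2/9$. Using $1-t\ge4^{-t}$ on $[0,1/2]$, inequality (8) gives
$$N(\mathcal Y,L)\ge\frac{K^2L}{118800}\;2^{-86400(\log K)^2/L}.\tag{9}$$

Finally, let $P$ be a separator for $A$. If $p\in[0,2]^K$ and $p_i$ exceeds every other entry by at least $2^{-L}=2\gamma$, then $p_j\le(1-\gamma)p_i\le e^{-\gamma}p_i$ for all $j\ne i$. So $z\mapsto P(\mathbf 1+z)$ is nonzero and $L$-correct, and $\deg P\ge N(\mathcal Y,L)$. Theorem 2.1 and (9) give the lower bound. Theorem 2.2 supplies the matching upper bound. ∎

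## D PROOF OF THEOREM 2.5

Suppose that $g$ has degree at most $r$ and that $|g|\le\Lambda$ on $\{0,1\}^n$. Its mean under independent Bernoulli$(t)$ inputs is a polynomial in $t$ of degree at most $r$, bounded by $\Lambda$ on $[0,1]$. Markov's inequality bounds the derivative of such a polynomial by $2r^2\Lambda$. At $t=0$, this reads
$$\Big|\sum_{i=1}^n\big(g(e_i)-g(0)\big)\Big|\le2r^2\Lambda.\tag{10}$$

Let $|A|=h=\lfloor K/2\rfloor$, and let $P$ be a separator of degree $r=r^*$. If $K$ is odd, fix one coordinate of $B$ at zero and discard it. Let $m(k)$ be the maximum of $|P|$ over the points of $[0,1]^{2h}$ with at most $k$ nonzero entries on each side. Then $m(h)>0$. Put $n=4r^2$ and $\ell=\lfloor h/n\rfloor$. We show that $\ell\le4r^2e^{\gamma r}$, and for this we may assume $\ell\ge1$.

Take a point attaining $m(h)$. Choose $n$ disjoint blocks, each containing $\ell$ classes from each side. Let $g(z)$ be the value of $P$ after multiplying block $i$ by $1-z_i$. Then $|g|\le|g(0)|=m(h)$ on $\{0,1\}^n$, and $|g(e_i)|\le m(h-\ell)$. By (10), $n\,(m(h)-m(h-\ell))\le2r^2m(h)$. Hence $m(h-\ell)\ge m(h)/2$.

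Next take $p$ attaining $m(h-\ell)$. By symmetry, assume that $P(p)<0$. Choose $\ell$ zero coordinates of $p$ in $A$, and let $g(z)$ be the value of $P$ after setting them to $e^\gamma z_1,\dots,e^\gamma z_\ell$. Then $g(0)\le-m(h)/2$, while $g(e_i)>0$ because $P$ is a separator. By homogeneity, $|g|\le e^{\gamma r}m(h)$ on $\{0,1\}^\ell$. So (10) gives $\ell\le4r^2e^{\gamma r}$.

It follows that $h<n(\ell+1)\le20r^4e^{\gamma r}$, and so $K\le41r^4e^{\gamma r}$.

In the stated asymptotic regime, Theorem 2.2 gives $\gamma r\le1+\ln K$, and hence $\ln r=o(\ln K)$. Therefore $\gamma r\ge\ln K-4\ln r-\ln41=(1-o(1))\ln K$. ∎
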